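# Diagonal Circulant Neural Networks Simulate Every Sparse Network, and a Logarithmic Overhead Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal circulant neural network (DCNN) uses only diagonal and circulant weight matrices. Small DCNNs are known to approximate networks of low rank. We show that they represent every network with few weights, whatever its rank and wiring. A ReLU network of width $n$ and size $s$ is computed exactly by a DCNN of width $48n$ with $O(s\log n)$ parameters. At width $s^{1+\delta}$, the depth grows only by a factor $O(1/\delta)$.

We then show that neither overhead can be improved in the worst case. For layers with $n\le s\le n^{2-\delta}$ weights and widths $w\ge\max(s,48n)$, the optimal depth is $\Theta(1+\log n/\log(2+w/s))$. Even at mean square error $n^{-\delta}$, almost every permutation layer needs $\Omega(n\log n/\log\log n)$ parameters. These lower bounds allow non-linearities and weights of unbounded magnitude and precision. They extend to every layered architecture whose weight matrices range over fixed linear spaces.

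## 1 Introduction

There are two common ways to make a neural network compact. One is to keep few connections and let their positions depend on the task. The other is to prescribe a structure in advance and learn only its coefficients. DCNNs [1, 11] are among the simplest models of the second kind: a layer of width $w$ has $3w$ parameters.

Their theory rests on two factorizations. Huhtanen and Perämäki [7] approximate any complex $n\times n$ matrix with $2n-1$ diagonal and circulant factors. Araujo, Negrevergne, Chevaleyre and Atif [1] reduce this to $O(k)$ factors for a matrix of rank $k$ dividing $n$, and deduce that shallow DCNNs approximate networks of low total rank. But a compact network need not have low rank. A permutation layer has $n$ weights, and these results spend order $n^2$ parameters on it. This leaves two questions:

> **Q1** *Can a DCNN compute whatever another compact network computes, with a comparable number of parameters?*
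>
> **Q2** *What price must be paid for fixing the structure before the task is known?*

For **Q1**, we give an exact simulation, over the real or the complex numbers, that multiplies the number of parameters by $O(\log n)$. The circulant matrices can be frozen in advance, and extra width can be exchanged for depth. As a consequence, DCNNs of nearly linear width and polylogarithmic depth compute the same functions as freely wired networks of nearly linear size and polylogarithmic depth.

For **Q2**, we prove that the logarithm is necessary, and that our exchange between width and depth is optimal for a layer whose size is at most the width. Comparing dimensions cannot show this, because the hard targets form a finite set. Counting configurations cannot either, because one real weight can store a whole permutation. We count polynomials in the Jacobian of the network instead. At moderate accuracy the Jacobian may be far from the target. We show that on some linear region the large part of the discrepancy has low rank, and we use minors to read the permutation despite it.

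**Outline of the paper:** Section 2 reviews earlier work. Section 3 gives the factorization of sparse matrices, and Section 4 applies it to networks. Section 5 proves the lower bounds. Section 6 lists what remains open. The proofs for Sections 3 and 4 are in the supplemental material.

## 2 Related Work

Products of diagonal and circulant matrices were proposed as trainable layers by Moczulski et al. [11]. The guarantees in [1, 7] depend on the dimension or the rank of the target. The unitary analogues in optics [6, 9] use a number of factors linear in the dimension.

**Comparison with kaleidoscope matrices.** The closest result is due to Dao et al. [4]. They represent a matrix with $s\ge n$ nonzero entries by butterfly matrices with $O(s\log n)$ parameters, and deduce that butterflies capture all linear circuits of low depth. They also show that butterflies capture circulant layers. Our upper bound gives the converse, up to logarithms, and follows their plan of reducing sparse matrices to permutations. It also reaches constant depth, which butterfly factors cannot. Our lower bounds show that their logarithm cannot be removed by another choice of layers of uniform size.

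**Comparison with switching networks.** Our construction uses Beneš routing [3]. Implementing such routing by shifts and masks is an idea from homomorphic encryption [5]. Shannon [14] proved that $\Omega(n\log n)$ binary switches are needed to realize all permutations, and Pippenger and Yao [12] studied the trade-off with depth. Those lower bounds concern discrete switches. In a neural network, signals can be superposed and weights are real numbers.

**Other lower bound techniques.** Lemma 1 below is the dimension count of Shoup and Smolensky [15]; see also [8]. Using it to count supports follows Rónyai, Babai and Ganapathy [13]. We also use the standard count of linear pieces along a line [16] and determinantal measures [10]. Lower bounds for ReLU networks with unrestricted weights often go through the VC dimension. That route loses a factor of the depth, because deep networks can extract many bits from one weight [2]. Lemmas 2 and 3 avoid this loss.

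## 3 A primer on shifts and masks, and a new factorization

Throughout, $n\ge2$, logarithms are in base 2, $[N]=\{0,\dots,N-1\}$, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Let $S$ be the cyclic shift of $\mathbb F^w$, so $Se_i=e_{i+1\bmod w}$. A circulant matrix is a linear combination of powers of $S$. A *block* is a product $DC$ with $D$ diagonal and $C$ circulant. We write $\iota$ for the map that pads a vector with zeros to length $w$.

A circulant matrix moves all coordinates in the same way, but it can offer each of them several destinations. A diagonal matrix can then choose among the destinations, separately for each coordinate. This is enough to build any sparse matrix.

**Theorem 1 (Sparsity-based decomposition).** *Let $s\ge1$, $\sigma\ge n$, $q\ge2$ and $w\ge12q^2\sigma$ be integers. For every $A\in\mathbb F^{n\times n}$ with at most $s$ nonzero entries, there is a product $M$ of at most*
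$$16\,\lceil s/\sigma\rceil\,\lceil\log_q(3\sigma)\rceil$$
*blocks of order $w$ such that $M\iota=\iota A$. The circulant factors are $0/1$ matrices with at most $2q-1$ ones per row, and they do not depend on $A$. Every entry of a diagonal factor is $0$, $1$ or an entry of $A$.*

To optimize the parameters, let $n\le s\le n^2$ and $w\ge48n$. If $w\le48s$, take $q=2$ and $\sigma=\lfloor w/48\rfloor$. Otherwise take $\sigma=s$ and $q=\lfloor\sqrt{w/(12s)}\rfloor$. In both cases the number of blocks is $O(\Lambda(n,s,w))$, where
$$\Lambda(n,s,w)=\Big(1+\frac sw\Big)\Big(1+\frac{\log n}{\log(2+w/s)}\Big).$$

## 4 Analysis of DCNNs as a universal compact model

We use the models of [1]. Over $\mathbb C$, the ReLU acts separately on real and imaginary parts.

**Definition 1 (ReLU network).** A ReLU network of width $n$ and depth $L$ is a composition of $L$ maps $x\mapsto\mathrm{ReLU}(W_lx+b_l)$ on $\mathbb F^n$. The *size* $s_l$ of layer $l$ is the larger of $n$ and the number of nonzero entries of $W_l$. The size of the network is $s=\sum_l s_l$.

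**Definition 2 (DCNN).** A DCNN of width $w$ and depth $L$ is a composition of $L$ maps $x\mapsto\phi_l(D_lC_lx+b_l)$ on $\mathbb F^w$, where $D_lC_l$ is a block and $\phi_l$ is the ReLU or the identity.

**Theorem 2 (Size-based expressive power).** *Let $\mathcal N$ be a ReLU network of width $n$ with layer sizes $s_1,\dots,s_L$, and let $w\ge48n$. There is a DCNN $\mathcal N'$ over the same field, of width $w$ and depth $O\big(\sum_l\Lambda(n,s_l,w)\big)$, such that*
$$\mathcal N'(\iota x)=\iota\,\mathcal N(x)\qquad\text{for all }x\in\mathbb F^n.$$
*If equality is required only on a bounded set, every activation of $\mathcal N'$ can be a ReLU.*

Two choices of width are of particular interest.

- With $w=48n$, the DCNN has $O(s\log n)$ parameters.
- With $w\ge\max_l s_l^{1+\delta}$ and $0<\delta\le1$, it has depth $O(L/\delta)$.

The theorem also has a converse, which gives a characterization. Here inputs may be padded with zeros and extra outputs are ignored.

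**Corollary 1.** *Let $f_n$ be functions from bounded subsets of $\mathbb F^n$ to $\mathbb F^n$. The following are equivalent.*

1. *The $f_n$ are computed by DCNNs of width $n(\log n)^{O(1)}$ and depth $(\log n)^{O(1)}$.*
2. *The $f_n$ are computed by ReLU networks of size $n(\log n)^{O(1)}$ and depth $(\log n)^{O(1)}$.*

## 5 How deep a DCNN must be

We prove the lower bounds in a more general model.

**Definition 3 (Structured architecture).** An *architecture of depth $m$ and layer size $p$* is a sequence $\mathcal L_1,\dots,\mathcal L_m$ of linear spaces of real matrices. Each space has dimension at most $p$, and its matrices have at most $p$ rows. The formats are such that the products $B_m\cdots B_1$ with $B_j\in\mathcal L_j$ are $n\times n$. A *network in this architecture* is a composition of maps
$$x\mapsto\phi_j(B_jx+b_j),\qquad \phi_j(z)=\max(z,\alpha_jz)\ \text{ coordinatewise},$$
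with arbitrary $B_j\in\mathcal L_j$, biases $b_j$ and slopes $\alpha_j\in[0,1]$.

Note that $p\ge n$. The activations include the ReLU, the leaky ReLU and the identity. The layers may be Toeplitz matrices, butterfly factors, fixed transforms or matrices with a fixed sparsity pattern.

Real and complex DCNNs of width $w$ and depth $L$ belong to an architecture with
$$m=2L+1,\qquad p=2w. \tag{1}$$
To see this, identify $\mathbb C^w$ with $\mathbb R^{2w}$, split each block into two layers, absorb $\iota$ into the first layer, and add a layer that reads the real parts of the first $n$ outputs.

An architecture *$\epsilon$-approximates* a real matrix $A$ if it contains a network $\mathcal N$ with
$$\mathbb E\,\|\mathcal N(x)-Ax\|^2\le\epsilon^2n,\qquad x\text{ uniform in }[0,1]^n.$$
Our targets are $0/1$ matrices. On the cube, $Ax$ is then the ReLU layer $\mathrm{ReLU}(Ax)$.

Recording which activations receive a positive argument divides the cube into at most $2^{mp}$ polyhedral *cells*. On each cell the network is affine, and its linear part belongs to
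$$\mathcal J=\{E_mB_m\cdots E_1B_1:\ B_j\in\mathcal L_j,\ E_j\text{ diagonal}\}.$$

**Lemma 1.** *The homogeneous polynomials of degree $k$ in the entries of an $n\times n$ matrix, restricted to $\mathcal J$, span a space of dimension at most $\binom{p+k}{k}^{2m}$.*

*Proof (Lemma 1).* Each of the $2m$ factors is linear in its own group of at most $p$ variables. After substitution, such a polynomial is homogeneous of degree $k$ in every group. Each group has at most $\binom{p+k}{k}$ monomials of that degree. ∎

### 5.1 The optimal exchange between width and depth

**Theorem 3.** *Let $1\le s\le n^2$ and $\epsilon\le\big(32n^6(p+1)^m\big)^{-1}$. Among the $n\times n$ zero-one matrices with exactly $s$ ones, an architecture of depth $m$ and layer size $p$ can $\epsilon$-approximate at most $\binom{p+s}{s}^{2m}$.*

*Proof (Theorem 3).* Put $\gamma=1/(8n^4)$ and $R=(p+1)^m$, so that $\epsilon\le\gamma/(4Rn^2)$. Suppose that $\mathcal N$ achieves error $\epsilon$ for $A$. We first find a matrix of $\mathcal J$ whose entries are within $\gamma$ of those of $A$.

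On a unit segment parallel to $e_i$, the function $g(x)=\mathcal N(x)-Ax$ has at most $R$ affine pieces, because each layer splits a piece into at most $p+1$ pieces. A piece of length $\ell$ and slope $v$ contributes at least $\|v\|^2\ell^3/12$ to $\int\|g\|^2$. If the pieces with $\|v\|>\gamma$ have total length $\lambda$, convexity shows that they contribute at least $\gamma^2\lambda^3/(12R^2)$.

Let $J(x)\in\mathcal J$ be the Jacobian of $\mathcal N$, defined in the interiors of the cells. Put $\beta_i=\Pr[\|(J(x)-A)e_i\|>\gamma]$. Averaging over the segments and using Jensen's inequality gives
$$\frac{\gamma^2\beta_i^3}{12R^2}\le\epsilon^2n\le\frac{\gamma^2}{16R^2n^3}.$$
Thus $\beta_i<1/n$ for every $i$. At some point $x$, all columns of $J(x)-A$ therefore have norm at most $\gamma$.

Choose such a matrix $J_U$ for the support $U$ of each approximated target, and define $f_U(J)=\prod_{(a,b)\in U}J_{ab}$. Then $f_U(J_U)\ge(1-\gamma)^s\ge7/8$. At most $n^{4k}$ supports $V$ of size $s$ satisfy $|V\setminus U|=k$, and each of them has
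$$|f_V(J_U)|\le(1+\gamma)^s\gamma^k\le2\gamma^k.$$
Hence $\sum_{V\ne U}|f_V(J_U)|\le2\sum_{k\ge1}8^{-k}=2/7$. The matrix $(f_V(J_U))_{U,V}$, indexed by the approximated supports, is strictly diagonally dominant. The corresponding $f_V$ are thus linearly independent on $\mathcal J$, and Lemma 1 bounds their number. ∎

Let $L^*(n,s,w)$ be the least depth at which DCNNs of width $w$ approximate every real ReLU layer of size at most $s$ arbitrarily well on the cube.

**Corollary 2.** *Fix $\delta>0$, and let $n\le s\le n^{2-\delta}$ and $w\ge48n$. If $w\ge s$, then*
$$L^*(n,s,w)=\Theta\Big(1+\frac{\log n}{\log(2+w/s)}\Big).$$
*If $w<s$, then $L^*(n,s,w)$ is $O(\Lambda)$ and $\Omega(\Lambda/\log(2+s/w))$, where $\Lambda=\Lambda(n,s,w)$.*

*Moreover, the least number of parameters, over all widths, with which DCNNs approximate every permutation layer arbitrarily well is $\Theta(n\log n)$.*

*Proof (Corollary 2).* The upper bounds follow from Theorem 2. There are $\binom{n^2}{s}\ge n^{\delta s}$ zero-one targets. Since $2m\le6L^*$ by (1), Theorem 3 gives
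$$\delta s\log n\le6L^*\log\binom{2w+s}{s}.$$
If $w\ge s$, bound the binomial coefficient by $(e(1+2w/s))^s$ and use $L^*\ge1$. If $w<s$, bound it by $(e(1+s/(2w)))^{2w}$.

For permutations, take $s=n\le p$ in Theorem 3. It gives $n!\le2^{2m(p+n)}\le2^{4mp}$, so $mp=\Omega(n\log n)$. ∎

At constant depth and polynomial width, Theorem 3 needs only inverse polynomial accuracy. At width $O(n)$, it gives the full bound $\Omega(\log n)$ at accuracy $n^{-O(\log n)}$. We now relax that requirement.

### 5.2 Moderate accuracy

Write $P_\pi$ for the permutation matrix with $P_\pi e_i=e_{\pi(i)}$.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all large $n$ and all $0<\epsilon<1$. If*
$$mp\le c\,n\,\min\Big\{\log\frac1\epsilon,\ \frac{\log n}{\log\log n}\Big\},$$
*then an architecture of depth $m$ and layer size $p$ can $\epsilon$-approximate at most $\sqrt{n!}$ permutation matrices.*

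In particular, fix $\delta>0$. For almost every permutation, a DCNN of width $O(n)$ and error $n^{-\delta}$ has depth $\Omega(\log n/\log\log n)$. Depth $O(\log n)$ already achieves error zero.

*Proof (Theorem 4).* We use Lemmas 2 and 3, proved below. Set $\eta=1/400$ and $c=\eta/7$. Since $mp\ge n$, the hypothesis forces $\log(1/\epsilon)\ge1/c$, and so $\epsilon\le\eta^2$.

Suppose that $P_\pi$ is $\epsilon$-approximated. Take $J$ from Lemma 2, and let $r$ be the number of singular values of $J-P_\pi$ above $\eta$. Then
$$\epsilon^{-r}\le(\eta/\epsilon)^{2r}\le19^n4^{mp}\le2^{7mp}.$$
Thus $r\le7cn=\eta n$, and $\pi$ is counted by Lemma 3.

With $t=\lceil\log n\rceil$ and $p\ge n$, we have $\binom{p+nt}{nt}\le(e(1+t))^p$. For large $n$, the logarithm of the bound in Lemma 3 is therefore at most
$$n+1+\frac{nt}5+4mp\log\log n\le\Big(\frac15+4c+o(1)\Big)n\log n<\frac12\log n!.\qquad∎$$

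The first lemma controls the Jacobian on one cell, with no assumption on the weights.

**Lemma 2.** *If the architecture $\epsilon$-approximates $A$, then some $J\in\mathcal J$ satisfies*
$$\det\big(I+\epsilon^{-2}(J-A)^{\mathsf T}(J-A)\big)\le19^n\,4^{mp}.$$

*Proof (Lemma 2).* Choose a cell at random, with probability equal to its volume $v$. Let $J$ be the linear part of the network on that cell, and let $\Sigma$ be the covariance matrix of the uniform distribution on it. Put $\Delta=J-A$ and $G=I+\epsilon^{-2}\Delta^{\mathsf T}\Delta$.

The mean of $\|\mathcal N(x)-Ax\|^2$ on the cell is at least $\operatorname{tr}(\Delta\Sigma\Delta^{\mathsf T})$. The law of total variance gives $\mathbb E\operatorname{tr}\Sigma\le n/12$. Hence $\mathbb E\operatorname{tr}(G\Sigma)\le13n/12$. The eigenvalues of $G\Sigma$ are positive, so the arithmetic-geometric mean inequality and Jensen's inequality give
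$$\mathbb E\log\det(G\Sigma)\le n\log(13/12).$$

The uniform distribution on the cell has differential entropy $\log v$. A Gaussian maximizes entropy for a given covariance, so $v^2\le(2\pi e)^n\det\Sigma$. There are at most $2^{mp}$ cells, so $\mathbb E\log(1/v)\le mp$. Together these inequalities yield
$$\mathbb E\log\det G\le n\log\frac{13\cdot2\pi e}{12}+2mp\le n\log19+2mp.$$
Some cell is no worse than the average. ∎

The discrepancy $J-P_\pi$ may still have a component of linear rank and very large norm, which hides $\pi$ from the individual entries of $J$. The second lemma recovers $\pi$ from large minors.

**Lemma 3.** *Let $\eta=1/400$ and $t=\lceil\log n\rceil$. Call $\pi$ close if, for some $J\in\mathcal J$, the matrix $J-P_\pi$ has at most $\eta n$ singular values above $\eta$. The number of close permutations is at most*
$$2^{n+1}\,2^{nt/5}\binom{p+nt}{nt}^{2m}.$$

*Proof (Lemma 3).* Fix a witness $J$ for each close $\pi$. There is a subspace $W$ of codimension at most $\eta n$ on which $\|(J-P_\pi)v\|\le\eta\|v\|$. The matrix $J$ is injective on $W$, so it has a set $K$ of at least $(1-\eta)n$ independent columns. At the cost of a factor $2^n$, we count only the permutations with one fixed $K$.

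*A vector of minors.* For $j\in[t]$, let $I_j\subseteq[n]$ consist of the integers whose $j$-th binary digit is 1. The tuple $(\pi(I_j))_{j\in[t]}$ determines $\pi$. Put $K_j=I_j\cap K$. For each tuple $T=(T_j)_{j\in[t]}$ of subsets of $[n]$ with $|T_j|=|K_j|$, define
$$\Psi_J(T)=\prod_{j\in[t]}\det J_{T_j,K_j}.$$
These coordinates are homogeneous polynomials in $J$ of one common degree, which is at most $nt$. By Lemma 1, the vectors $\Psi_J$ for $J\in\mathcal J$ span a space $Y$ with
$$\dim Y\le\binom{p+nt}{nt}^{2m}.$$

*Where the vector is concentrated.* For a witness $J$, the vector $\Psi_J$ is nonzero. Draw $T$ with probability $\Psi_J(T)^2/\|\Psi_J\|^2$. Fix $j$. Let $X$ consist of the columns of $J$ indexed by $K_j$, let $x_a^{\mathsf T}$ be its $a$-th row, and let $\Pi$ be the orthogonal projection onto its column space. By the Cauchy–Binet formula,
$$\Pr[a\notin T_j]=\frac{\det(X^{\mathsf T}X-x_ax_a^{\mathsf T})}{\det(X^{\mathsf T}X)}=1-x_a^{\mathsf T}(X^{\mathsf T}X)^{-1}x_a=1-\|\Pi e_a\|^2.$$
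Therefore $\mathbb E|T_j\cap\pi(K_j)|=\sum_u\|\Pi u\|^2$, where $u$ runs over any orthonormal basis of the coordinate subspace $\mathbb R^{\pi(K_j)}$.

The space $W\cap\mathbb R^{K_j}$ has dimension at least $|K_j|-\eta n$. For a unit vector $v$ in it, $P_\pi v$ lies in $\mathbb R^{\pi(K_j)}$ and is within distance $\eta$ of $Jv$, which belongs to the column space of $X$. Thus $\|\Pi P_\pi v\|^2\ge1-\eta^2$. Summing over an orthonormal basis of $W\cap\mathbb R^{K_j}$ gives
$$\mathbb E|T_j\cap\pi(K_j)|\ge|K_j|-2\eta n.$$
Since $|T_j|=|K_j|$ and $|I_j\setminus K_j|\le\eta n$, we obtain $\mathbb E|T_j\triangle\pi(I_j)|\le5\eta n$. By Markov's inequality, $T$ belongs with probability at least $1/2$ to
$$\mathcal B_\pi=\Big\{T:\ \sum_j|T_j\triangle\pi(I_j)|\le nt/40\Big\}.$$

*Counting.* A Hamming ball of radius $nt/40$ in $\{0,1\}^{nt}$ has at most $2^{H(1/40)nt}\le2^{nt/5}$ elements, where $H$ is the binary entropy. So each $T$ lies in $\mathcal B_\pi$ for at most $2^{nt/5}$ permutations.

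Let $\Pi_Y$ be the orthogonal projection onto $Y$. Every unit vector $\Psi\in Y$ satisfies $\Psi(T)^2\le\|\Pi_Ye_T\|^2$. If $Z$ close permutations share the set $K$, then
$$\frac Z2\le\sum_\pi\sum_{T\in\mathcal B_\pi}\|\Pi_Ye_T\|^2\le2^{nt/5}\sum_T\|\Pi_Ye_T\|^2=2^{nt/5}\dim Y.\qquad∎$$

## 6 Conclusion

Every ReLU network can be rewritten with diagonal and circulant layers at the cost of a logarithmic factor in size. In the worst case this factor is necessary, for DCNNs and for every other structured architecture with layers of uniform size.

Two quantitative gaps remain. When the width $w$ is much smaller than the size $s$ of the target layer, our bounds differ by a factor $\log(2+s/w)$. At inverse polynomial accuracy and linear width, they differ by a factor $\log\log n$ for permutations. Our matching lower bounds use targets with one layer, and we have not shown that the costs of successive layers must add. Finally, the results concern representation. They do not show that gradient descent finds the factorizations.

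# Supplemental Material

## A Notations and a definition

Let $N=q^r$ with $r\ge1$, and let $i\in[r]$. A *stage of type $i$* is a matrix $B\in\mathbb F^{N\times N}$ such that $B_{uv}\ne0$ implies $u-v=aq^i$ for an integer $a$ with $|a|<q$. Transposing a stage, or multiplying it by a diagonal matrix, preserves its type. A permutation that changes only digit $i$ in base $q$ is a stage of type $i$.

## B Proofs of Section 3

**Lemma 4.** *Let $k=2q-1$ and $w\ge2kN$. For every stage $B$, there are two blocks of order $w$ with $D_2C_2D_1C_1\iota=\iota B$. The matrices $C_1,C_2$ are $0/1$ circulants with $k$ ones per row and depend on $B$ only through its type. The entries of $D_1,D_2$ are $0$, $1$ or entries of $B$.*

*Proof (Lemma 4).* Let $h_0,\dots,h_{k-1}$ be the allowed values of $u-v$. They satisfy $|h_a|<N$. Put
$$C_1=\sum_{a\in[k]}S^{2aN},\qquad C_2=\sum_{b\in[k]}S^{h_b-2bN}.$$
In each sum the exponents are distinct modulo $w$. The vector $C_1\iota x$ holds a copy of $x_v$ at each position $v+2aN$. Let $D_1$ multiply this copy by $B_{v+h_a,v}$ when $v+h_a\in[N]$, and let its other entries be zero. Let $D_2$ be the projection onto the first $N$ coordinates.

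Term $b$ of $C_2$ sends this copy to position $z=v+h_b+2(a-b)N$ modulo $w$. If $a>b$, then $N<z<2kN\le w$. If $a<b$, then $-(2k-1)N<z<0$, so $N<z+w<w$. In both cases $D_2$ deletes it. The terms with $a=b$ add up to $\iota Bx$. ∎

**Lemma 5 (Beneš [3]).** *Every permutation matrix of order $q^r$ is a product of $2r-1$ permutation matrices that are stages, of types $0,1,\dots,r-1,\dots,1,0$.*

*Proof (Lemma 5).* We show by induction that each factor can be chosen to change only the indicated digit. The case $r=1$ is immediate. For $r>1$, form a bipartite multigraph with one edge from $\lfloor v/q\rfloor$ to $\lfloor\pi(v)/q\rfloor$ for each $v$. It is $q$-regular, so by König's theorem it has a proper edge colouring $\chi$ with colours in $[q]$. Factor $\pi$ into the three permutations
$$v\ \mapsto\ q\lfloor v/q\rfloor+\chi(v)\ \mapsto\ q\lfloor\pi(v)/q\rfloor+\chi(v)\ \mapsto\ \pi(v).$$
The outer two change only digit 0. For each value of digit 0, the middle one is a permutation of the possible values of the other $r-1$ digits. Apply the induction hypothesis to these $q$ permutations simultaneously. ∎

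A matrix with at most one nonzero entry in each row and column is a diagonal matrix times a permutation matrix. It is therefore also a product of $2r-1$ stages of these types.

**Lemma 6.** *Every $B\in\mathbb F^{N\times N}$ with at most $N$ nonzero entries is a product of $8r-3$ stages. Their types do not depend on $B$, and their entries are $0$, $1$ or entries of $B$.*

*Proof (Lemma 6).* Let $E$ be the support of $B$. Choose injections $\alpha,\beta:E\to[N]$ such that $\alpha$ maps the entries of each column onto an interval, and $\beta$ does the same for each row. For $e=(u,v)\in E$, set
$$X_{\alpha(e),v}=1,\qquad Z_{\beta(e),\alpha(e)}=B_{uv},\qquad Y_{\beta(e),u}=1,$$
and let all other entries be zero. Then $B=Y^{\mathsf T}ZX$, and $Z$ is a product of $2r-1$ stages.

To factor $X$, let $X'$ send $e_v$ to the first position of the interval of column $v$, or to zero if that column is empty. It is also a product of $2r-1$ stages.

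Next, for $i\in[r]$, define a stage $X_i$ of type $i$. Within each interval, it copies the value at each offset $j<q^i$ to all offsets $j+aq^i$, $a\in[q]$, that lie in the interval. It discards all other inputs. After $X',X_0,\dots,X_i$ have been applied to $x$, the offsets below $q^{i+1}$ in the interval of column $v$ hold $x_v$, and the other offsets hold zero. Hence $X=X_{r-1}\cdots X_0X'$, a product of $3r-1$ stages.

The same argument applies to $Y$. The total is $2(3r-1)+(2r-1)=8r-3$. ∎

*Proof (Theorem 1).* Put $g=\lceil s/\sigma\rceil$, and write $A=A_1+\dots+A_g$ with disjoint supports of size at most $\sigma$. Then
$$\begin{pmatrix}A_g&I\\0&0\end{pmatrix}\begin{pmatrix}I&0\\A_{g-1}&I\end{pmatrix}\cdots\begin{pmatrix}I&0\\A_1&I\end{pmatrix}\begin{pmatrix}x\\0\end{pmatrix}=\begin{pmatrix}Ax\\0\end{pmatrix}.$$
Each of these $g$ matrices has order $2n$ and at most $\sigma+2n\le3\sigma$ nonzero entries. Pad them with zeros to order $N=q^r$, where $r=\lceil\log_q(3\sigma)\rceil$. Since $N<3q\sigma$, we have $2(2q-1)N\le w$. By Lemmas 6 and 4, each matrix is implemented by at most $16r$ blocks with the stated properties. Every stage returns a vector padded with zeros, so the implementations compose. ∎

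## C Proofs of Section 4

*Proof (Theorem 2).* Replace each $W_l$ by the $O(\Lambda(n,s_l,w))$ blocks of Theorem 1. Give the last of them the bias $\iota b_l$ and a ReLU. Give the others zero bias and the identity activation. The padding stays zero because $\mathrm{ReLU}(0)=0$. This proves the first claim.

On a bounded input set, the output of each layer is bounded. For a layer with the identity activation, add to its bias a vector $z$ large enough that all real and imaginary parts of the output are nonnegative. The activation can then be replaced by a ReLU. Subtract $DCz$ from the next bias, where $DC$ is the next block. This is the device used in [1], and it leaves the function unchanged on the input set. The final layer already has a ReLU. ∎

*Proof (Corollary 1).* Theorem 2, at the smallest allowed width, shows that statement 2 implies statement 1.

Conversely, a circulant matrix of order $w$ is the upper left corner of a circulant whose order is a power of two below $4w$. The fast Fourier transform writes the latter as a product of $O(\log w)$ matrices with $O(w)$ nonzero entries each. Over $\mathbb R$, store real and imaginary parts in separate coordinates. A DCNN of width $w$ and depth $L$ thus becomes a network of depth $O(L\log w)$ and size $O(wL\log w)$. Its hidden identity activations are removed as in the previous proof. If the DCNN ends with an identity activation, the ReLU network in statement 2 is understood to end with one as well. ∎
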